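\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\title{The Dimension Exponent of Reliable Learning\\ for Gaussian Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
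\maketitle

\begin{abstract}
We ask which power of the dimension $d$ governs the number of samples needed to learn Gaussian halfspaces efficiently in the reliable agnostic model. For an optimal halfspace of bias $\alpha$, Diakonikolas, Ren and Zarifis placed this exponent at $\Theta(\log(1/\alpha))$. We give an algorithm and a Statistical Query lower bound whose exponents are equal for every $0<\alpha<1/2$. The common value is $k-1/2$, where $k$ is the least integer such that the Hermite polynomial $\He_k$ has a zero at or above $\Phi^{-1}(1-\alpha)$. It takes the values $3/2,5/2,7/2,\dots$ and grows like $\frac12\ln(1/\alpha)$. The algorithm is proper, uses $d^{k-1/2}\log^2(d)\,\poly(1/\eps)$ samples, and runs in time polynomial in that number. For fixed known $\alpha$ off the jumps and $\eps\ge d^{-0.49}$, the two bounds also agree in their dependence on $\eps$: up to logarithmic factors, both are $d^{k-1/2}/\eps$.
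\end{abstract}

\section{Introduction}

A halfspace labels $x\in\R^d$ positive when $w\cdot x\ge t$, for a unit vector $w$ and a threshold $t$. We allow $t=\pm\infty$, so the two constant functions are halfspaces. This paper concerns learning halfspaces when a false positive costs much more than a false negative. Kalai, Kanade and Mansour~\cite{KKM12} modeled this situation by asking the learner to compete with the best classifier that makes no false positives.

\begin{definition}[Reliable Learning of Gaussian Halfspaces]
Let $(x,y)\sim D$, where $x$ has the standard Gaussian law $\gamma$ on $\R^d$ and $y\in\{\pm1\}$ is arbitrary. For $h:\R^d\to\{\pm1\}$, put
\[R_+(h)=\pr[h(x)=1,\ y=-1],\qquad R_-(h)=\pr[h(x)=-1,\ y=1].\]
An \emph{optimal halfspace} minimizes $R_-$ among the halfspaces with $R_+=0$. Call the minimum $\mathrm{OPT}$. A hypothesis $h$ is \emph{$\eps$-reliable} if $R_+(h)\le\eps$ and $R_-(h)\le\mathrm{OPT}+\eps$. The \emph{bias} of $h$ is $\min\{\gamma(h=1),\gamma(h=-1)\}$.
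\end{definition}

If running time is ignored, a sample size linear in $d$ is enough. Efficient algorithms appear to need more, and how much more depends on the bias $\alpha$ of the optimal halfspace. Diakonikolas, Ren and Zarifis~\cite{DRZ24} gave a learner that runs in time polynomial in its sample size, which is
\begin{equation}\label{eq:old}
d^{O(\log\min\{1/\alpha,1/\eps\})}\,\min\Big\{2^{\log(1/\eps)^{O(\log(1/\alpha))}},\ 2^{\poly(1/\eps)}\Big\}.
\end{equation}
They also proved a Statistical Query (SQ) lower bound of $d^{\Omega(\log(1/\alpha))}$ for small $\alpha$. More recently, Diakonikolas, Iakovidis, Kane and Ma~\cite{DIKM26} treated unions of halfspaces and more general marginals. For one Gaussian halfspace their bound is $d^{r}\exp(r^{O(r)})$ with $r=O(\log(1/\eps))$.

These results locate the exponent of $d$ up to a constant factor. They do not say what it is for a given bias, such as $\alpha=1/4$.
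\begin{center}
\emph{For each bias $\alpha$, what power of $d$ samples does efficient reliable learning require?}
\end{center}
The answer is a step function of $\alpha$, with jumps determined by zeros of Hermite polynomials.

\begin{definition}[Dimension Exponent]
Let $z_k$ be the largest zero of the probabilists' Hermite polynomial $\He_k$, and let $\alpha_k=\Phi(-z_k)$, where $\Phi$ is the Gaussian distribution function. For $0<\alpha\le1/2$, define
\[k(\alpha)=\min\{k\ge1:\alpha_k\le\alpha\},\qquad \kappa(\alpha)=\max\{1,\ k(\alpha)-1/2\}.\]
\end{definition}

Since $z_k=(2+o(1))\sqrt k$, we have $\kappa(\alpha)=(\frac12+o(1))\ln(1/\alpha)$ as $\alpha\to0$. The first values, with rounded endpoints, are:
\begin{center}
\begin{tabular}{c|cccc}
$\alpha$ & $[0.1587,\,0.5)$ & $[0.0416,\,0.1587)$ & $[0.0098,\,0.0416)$ & $[0.0021,\,0.0098)$\\\hline
$\kappa(\alpha)$ & $3/2$ & $5/2$ & $7/2$ & $9/2$
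\end{tabular}
\end{center}
We state lower bounds for $\mathrm{VSTAT}(n)$, the SQ oracle that has the accuracy of $n$ samples.

\begin{theorem}[Main Result]\label{thm:main}
Let $\eps\in(0,1/2)$, and let $\alpha$ be the bias of the optimal halfspace.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is an algorithm that is not given $\alpha$ and, with probability at least $9/10$, draws at most
\[N=d^{\,\kappa(\max\{\alpha,\eps\})}\log^2(d)\,\poly(1/\eps)\]
samples, runs in time $\poly(N)$, and returns an $\eps$-reliable halfspace. Neither polynomial depends on $\alpha$.
\item If $\alpha\in(0,1/2)\setminus\{\alpha_2,\alpha_3,\dots\}$ is fixed and known, the number of samples can be reduced to
\[O_\alpha\Big(\frac{d^{\kappa(\alpha)}}{\eps}\log^2(d)\log^{O(1)}(1/\eps)+\frac{d}{\eps^{2+o(1)}}\Big),\]
with the same bound on the running time. Here $o(1)$ refers to $\eps\to0$.
\item Fix any $\alpha\in(0,1/2)$, and let $\eps\le\eps_0(\alpha)$ and $d$ be sufficiently large. Every reliable learner, proper or not, that makes $\poly(d)$ queries to $\mathrm{VSTAT}(n)$ needs $n=\Omega_\alpha\big((d/\log d)^{\kappa(\alpha)}/\eps\big)$.
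\end{enumerate}
\end{theorem}

Theorems~\ref{thm:alg} and~\ref{thm:sq} give more detailed statements. The latter also shows that the exponent $(\frac12-o(1))\ln(1/\alpha)$ is necessary throughout the range $\eps\le\alpha/3$.

Parts (a) and (c) have the same exponent of $d$ for every $0<\alpha<1/2$, including the jump points. The first term in (b) dominates when $\eps\ge d^{-0.49}$, so in that range (b) and (c) agree in both $d$ and $\eps$ up to logarithms. For example, at $\alpha=1/4$ the answer is $\widetilde\Theta(d^{3/2}/\eps)$. The sharper exponent costs nothing in the second factor of~\eqref{eq:old}, which becomes polynomial. In particular, the running time has the form $d^{O(\log(1/\alpha))}\poly(1/\eps)$ asked for in~\cite{DRZ24}.

The bounds match in the sense usual for information--computation tradeoffs: the sample size of an efficient algorithm meets the oracle accuracy that SQ algorithms require. Our algorithm reads individual samples, and part (c) is a statement about SQ algorithms only.

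\subsection{Overview of Techniques}

The negative examples follow a law that is dominated by a multiple of $\gamma$ and vanishes on $\{w^*\cdot x>t\}$. Both bounds come from the number of Gaussian moments that a law on $(-\infty,t]$ can imitate.

\paragraph{SQ Lower Bound}
If $t>z_{k-1}$, all nodes of the $(k-1)$-point Gauss--Hermite rule lie below $t$. By duality, some bounded density on $(-\infty,t]$ then matches $2k-2$ Gaussian moments. Hiding it in a random direction gives the factor $d^{(2k-1)/2}$. Making negative labels rare gives the factor $1/\eps$.

\paragraph{Reliable Learning Algorithm}
There is a polynomial $q$ of degree $k-1$ such that reweighting a standard Gaussian by $q^2$ moves its mean to $z_k$. No reweighting moves the mean of a law on $(-\infty,t]$ beyond $t$. So for $t\le z_k$ there is a signal in degree $2k-1$. The difficulty is to use it without any slack in the degree, although the labels may depend on all $d$ coordinates. We use three ideas.

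First, in the analysis we couple the negative examples with true Gaussian points at distance $R$, where $R$ does not depend on $d$. Consider a sum-of-squares relaxation of the constraints $v\cdot x_i\le t$. Using the coupling, we show that with $\widetilde O(d^{k-1/2})$ samples every solution acquires a long mean vector when reweighted by $q(v\cdot g)^2$ for a Gaussian $g$. This yields a random direction whose expected correlation with the target is about $(z_k-t)/R$ when $g$ is drawn from a tilted law.

Second, we take a random walk along such directions. The gap $z_k-t$ can be tiny, so we enlarge it by shifting the origin towards an earlier estimate of $w^*$. We only have a list of estimates, but a single convex program handles all the shifts at once. The walk then needs $O(1+\log(1/\eps)/k)$ steps. Each step costs a factor $2^{O(k)}$ in a change of measure, so the walk succeeds with probability $\poly(\eps)$.

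Third, we keep the list short. A candidate that is nearly optimal but not yet acceptable has a thin slab of negative examples along its boundary. We translate the slabs of different candidates so that they become disjoint, and compare Gaussian volumes.

\paragraph{Technical Comparison with Prior Work}
Conditioning on the positive side of the current guess and updating by a random walk come from~\cite{DRZ24}, which builds on~\cite{DKK22}. The use of a convex program for $t\le0$ is also from~\cite{DRZ24}. Those papers take directions from empirical Hermite tensors of degree $O(t^2)$, estimated in Frobenius norm. Even at the right degree, such estimates need about $d^{2k-1}$ samples.

Our concentration lemma follows the Cauchy--Schwarz and decoupling method for odd-order tensors~\cite{GM15,HSS15,BM16}. Rounding by random reweighting appears in~\cite{BKS15}. Minimizing a norm over pseudo-distributions in order to cover all solutions is an idea from list-decodable learning~\cite{KKK19,RY20}. Pushing boundary points outward along their normals is familiar from Dudley's approximation of convex bodies~\cite{Dud74}. The lower bound combines hidden directions and quadrature~\cite{DKS17}, duality~\cite{DKPZ21,DRZ24}, and average correlation~\cite{FGR17}. Our main technical contribution is the algorithm that meets it.

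\subsection{Related Work}
Distribution-free reliable learning was studied in~\cite{KKM12,KT14}. Huang and Juba~\cite{HJ26} prove cryptographic hardness for a one-sided problem in which the comparator may have false positives. For single-index and multi-index models, the rate $d^{k^*/2}$ given by the generative exponent $k^*$ was established in~\cite{DPLB24,DLB25}. There the label depends only on a low-dimensional projection, which we cannot assume. Gaussians truncated exactly by a halfspace are treated in~\cite{LSSW26}, and estimation from adversarially thinned Gaussian samples in~\cite{DKP26,VPHK26}.

\subsection{Preliminaries}
We assume $d\ge2$. Unmarked norms are Euclidean or Frobenius norms, and implied constants are universal unless they carry a subscript. For a univariate polynomial $P$, $\|P\|_p$ is its $L^p$ norm under $z\sim\mathcal N(0,1)$. We count arithmetic operations on reals. As is customary for sum-of-squares algorithms, we treat bounded semidefinite programs of polynomial size as solvable exactly in polynomial time.

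Let $\mu(A)=\pr[x\in A,\ y=-1]$, so that $\mu\le\gamma$. Every hypothesis satisfies
\begin{equation}\label{eq:errors}
R_-(h)=\pr[y=1]-\gamma(h=1)+R_+(h).
\end{equation}

\paragraph{Hermite polynomials.}
Let $h_j=\He_j/\sqrt{j!}$, and let $H_j(x)$ be the symmetric tensor with $\langle H_j(x),v^{\otimes j}\rangle=h_j(v\cdot x)$ for all unit $v$. Fix $k\ge2$ and put $m=2k-1$. An element $Z$ of $\cT=\bigoplus_{j=0}^m(\R^d)^{\otimes j}$ defines the polynomial $Z(v)=\langle Z,(v^{\otimes j})_{j\le m}\rangle$. By orthonormality, $\Psi(x)=(H_j(x))_{j\le m}$ satisfies
\begin{equation}\label{eq:hermite}
\E_\gamma\langle\Psi,U\rangle^2\le\|U\|^2\quad(U\in\cT),\qquad \E_\gamma\|\Psi\|^2\le2d^m.
\end{equation}
We have $\sqrt{k-1}\le z_k\le2\sqrt k$. Let $q$ be $\He_k(z)/(z-z_k)$, scaled so that $\|q\|_2=1$. It has degree $k-1$ and is therefore orthogonal to $\He_k$. Hence
\begin{equation}\label{eq:q}
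\E[q(z)^2]=1,\qquad \E[z\,q(z)^2]=z_k.
\end{equation}
We use Gaussian hypercontractivity, $\|P\|_p\le(p-1)^{\deg(P)/2}\|P\|_2$ for $p\ge2$, which also holds in several variables. It gives $\|q\|_8,\|q^2\|_2,\|zq^2\|_2\le2^{O(k)}$.

\paragraph{Pseudo-expectations.}
A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $v\in\R^d$ of degree at most $4k$ such that $\pE1=1$, $\pE P^2\ge0$ and $\pE[(\|v\|^2-1)P]=0$, whenever the degrees permit. Evaluation at a unit vector is an example. Pseudo-expectations form a compact convex set described by a semidefinite program of size $d^{O(k)}$. For vectors $P,Q$ of polynomials of degree at most $2k$, we have $(\pE\langle P,Q\rangle)^2\le\pE\|P\|^2\,\pE\|Q\|^2$. In particular, $\|\pE v^{\otimes j}\|\le1$ for $j\le2k$.

\section{Reliable Learning from $\widetilde O(d^{k-1/2})$ Samples}\label{sec:alg}

Most of the work is for a known positive threshold. In this section $k\ge2$, $0<t\le z_k$, and $\eps$ is below a small universal constant. We put
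\[L=k+\ln(4/\eps),\qquad \lambda_0=\max\{1-t/z_k,\ \eps\}.\]

\begin{theorem}\label{thm:alg}
There is an algorithm that draws
\[\frac{d^{k-1/2}\log^2d}{\eps}\Big(\frac{2^kL}{\lambda_0}\Big)^{O(1)}+\frac{d}{\eps^2}\,2^{O(\sqrt{kL})}\]
samples, runs in time $d^{O(k)}\poly(1/\eps)$, and returns a unit vector or \textsc{fail}. With probability at least $1-\eps^2$, both of the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If it returns $w$, then $\mu(w\cdot x\ge t)\le\eps$.
\item If some unit vector $w^*$ has $\mu(w^*\cdot x>t)=0$, then it does not fail.
\end{enumerate}
\end{theorem}

Section~\ref{sec:dir} constructs the update directions. Section~\ref{sec:walk} states the algorithm and analyzes the walk. Section~\ref{sec:prune} bounds the number of candidates, and Section~\ref{sec:finish} completes the proofs.

\subsection{Finding a Direction with No Slack in the Degree}\label{sec:dir}

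For $\|s\|\le2\sqrt k$, let $\omega_s(g)=e^{s\cdot g-\|s\|^2/2}$. Under $\omega_s\gamma$, the vector $g-s$ is standard Gaussian. For a unit vector $v$, let $\Gamma_{v,s}$ be the probability measure with density $\omega_s(g)\,q(v\cdot(g-s))^2$ relative to $\gamma$. By Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
\E_\gamma\Big[\Big(\frac{d\Gamma_{v,s}}{d\gamma}\Big)^2\Big]=\E_\gamma[\omega_s(g+s)\,q(v\cdot g)^4]\le e^{3\|s\|^2/2}\|q\|_8^4\le2^{O(k)}.
\end{equation}
For $\lambda\in(0,1]$ and a small universal constant $c_1>0$, put
\[\rho(\lambda)=c_1\lambda\sqrt{\frac{k}{L+\ln(1/\lambda)}}.\]

\begin{proposition}\label{prop:dir}
Let $\nu\le e^L\gamma$ be a probability measure, let $\lambda\in(0,1]$ and $\delta\in(0,1/2)$, and let $\cS$ be a finite set of vectors of norm at most $2\sqrt k$. For a unit vector $v$ and $s\in\cS$, call $(v,s)$ \emph{valid} if $v\cdot(x-s)\le(1-\lambda)z_k$ for $\nu$-almost every $x$.

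There is a randomized algorithm that takes a tuple of
\[n=d^{m/2}\log^2(d|\cS|/\delta)\,(2^kL/\lambda)^{O(1)}\]
points and returns a map $u$ from $\R^d$ to the unit ball. Constructing and evaluating $u$ take time $\poly(n,|\cS|)$. Call the tuple \emph{good} if
\[\E_u\,\E_{g\sim\Gamma_{v,s}}[u(g)\cdot v]\ge\rho(\lambda)\quad\text{for every valid }(v,s),\]
where $\E_u$ averages over the algorithm's own randomness. Then $n$ independent draws from $\nu$ form a good tuple with probability at least $1-\delta$.
\end{proposition}

The power $d^{m/2}$ comes from the following lemma, proved in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration over Pseudo-Expectations]\label{lem:conc}
Let $A\ge1$ and $\tau,\delta\in(0,1/2)$. Let $Z\in\cT$ be random, with $\|Z\|^2\le A^2d^m$ almost surely and $\E\langle Z,U\rangle^2\le A^2\|U\|^2$ for all $U\in\cT$. Take $n\ge d^{m/2}\log^2(d/\delta)(2^kA/\tau)^C$ independent copies $Z_i$, where $C$ is a universal constant. With probability at least $1-\delta$, every pseudo-expectation satisfies
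\[\Big|\pE\Big[\frac1n\sum_iZ_i(v)-(\E Z)(v)\Big]\Big|\le\tau.\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:dir}]
Write $b=(1-\lambda)z_k$. Given $x_1,\dots,x_n$, call $\pE$ \emph{$s$-feasible} if
\[\pE\big[(v\cdot(x_i-s)-b)\,Q(v)^2\big]\le0\quad\text{for all $i$ and all $Q$ of degree at most $k-1$}.\]
These are semidefinite constraints. Define the vector field
\[F_{s,\pE}(g)=\omega_s(g)\,\pE\big[v\,q(v\cdot(g-s))^2\big].\]

\emph{Step 1: a coupling.} Let $\zeta=(\lambda/(2^kL))^{C'}$ for a large constant $C'$, and let $R^2=4L+8\ln(1/\zeta)=O(L+\ln(1/\lambda))$. Let $G$ be a closed set and $G^R$ its closed $R$-neighborhood. If $\nu(G)>\zeta$, then $\gamma(G)\ge\zeta e^{-L}$, and Fact~\ref{fact:couple}(i) gives $\gamma(G^R)\ge1-\zeta$. So $\nu(G)\le\gamma(G^R)+\zeta$ in all cases. By Fact~\ref{fact:couple}(ii), there is a coupling of $x\sim\nu$ and $g\sim\gamma$ with $\pr[\|g-x\|>R]\le\zeta$. Put
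\[r=(g-x)\,\ind\{\|g-x\|\le R\}.\]
In the analysis we regard the $x_i$ as the first coordinates of independent copies of $(x,g)$.

\emph{Step 2: every feasible field correlates with $r$.} We claim that, with probability at least $1-\delta$ over the sample,
\begin{equation}\label{eq:corr}
\E[r\cdot F_{s,\pE}(g)]\ge\lambda z_k/2\quad\text{for all $s\in\cS$ and all $s$-feasible }\pE.
\end{equation}
The expectation here is over a fresh copy of $(x,g)$. Fix $s$, and write $g'=g-s$ and $\omega=\omega_s(g)$. Let $\mathcal E$ be the event
\[\|g-x\|\le R,\qquad \omega\le1/\zeta,\qquad \omega\|\Psi(g')\|^2\le2d^m/\zeta.\]
By Markov's inequality and~\eqref{eq:hermite}, $\pr[\mathcal E^c]\le3\zeta$. Expand $P(z)=(z-b)q(z)^2=\sum_ja_jh_j$ and $q^2=\sum_{j<m}b_jh_j$. All these coefficients are at most $2^{O(k)}$ in absolute value. Define
\[Z=\ind_{\mathcal E}\,\omega\,\Big(\sum_{j\le m}a_jH_j(g')-\sum_{j<m}b_j\,r\otimes H_j(g')\Big)\in\cT.\]
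On $\mathcal E$ we have $x-s=g'-r$. So, modulo $\|v\|^2-1$,
\[Z(v)=\ind_{\mathcal E}\,\omega\,(v\cdot(x-s)-b)\,q(v\cdot g')^2.\]
It follows that $\pE Z_i(v)\le0$ for each sample point and each $s$-feasible $\pE$.

By the definition of $\mathcal E$, $\|Z\|^2\le2^{O(k)}R^2d^m/\zeta^2$. View a tensor $U$ of order $j+1$ as a $d\times d^j$ matrix. Applying~\eqref{eq:hermite} to its rows gives
\[\E\big[\ind_{\mathcal E}\,\omega^2\langle r\otimes H_j(g'),U\rangle^2\big]\le\frac{R^2}{\zeta}\,\E_\gamma\|UH_j\|^2\le\frac{R^2}{\zeta}\|U\|^2.\]
The terms without $r$ are bounded in the same way. So Lemma~\ref{lem:conc} applies with $A=2^{O(k)}R/\zeta$, $\tau=\lambda/4$ and failure probability $\delta/|\cS|$. It shows that every $s$-feasible $\pE$ satisfies
\begin{equation}\label{eq:pop}
\E\Big[\ind_{\mathcal E}\,\omega\,\Big(\pE P(v\cdot g')-r\cdot\pE[v\,q(v\cdot g')^2]\Big)\Big]\le\lambda/4.
\end{equation}

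We now remove the indicator. Since $\|\pE v^{\otimes j}\|\le1$, both $\pE P(v\cdot g')$ and $\|\pE[v\,q(v\cdot g')^2]\|$ have $L^2(\gamma)$ norm $2^{O(k)}$ as functions of $g'$. For any function $\Xi$, two applications of Cauchy--Schwarz give
\[\E[\ind_{\mathcal E^c}\,\omega\,|\Xi(g')|]\le(3\zeta\,\E\omega^2)^{1/4}\|\Xi\|_{L^2(\gamma)},\qquad\text{and}\quad\E\omega^2\le e^{4k}.\]
So dropping $\ind_{\mathcal E}$ changes the left side of~\eqref{eq:pop} by at most $2^{O(k)}R\zeta^{1/4}$. This is at most $\lambda/4$ when $C'$ is large. By~\eqref{eq:q}, $\E[\omega\,\pE P(v\cdot g')]=a_0=\lambda z_k$. As $z_k\ge1$, a union bound over $\cS$ proves~\eqref{eq:corr}.

\emph{Step 3: one map for all valid pairs.} Let $\mathcal K$ be the set of tuples $\Theta=(\pi_s\pE_s)_{s\in\cS}$, where $\pi$ is a probability vector and $\pE_s$ is $s$-feasible whenever $\pi_s>0$. In the coordinates given by the moment tensors, $\mathcal K$ is a semidefinite-representable convex set of diameter $d^{O(k)}$. If it is empty, return $u=0$. Otherwise put
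\[F_\Theta(g)=\sum_s\pi_sF_{s,\pE_s}(g)=\sum_s\omega_s(g)\sum_{j<m}b_j\big(\pi_s\pE_sv^{\otimes(j+1)}\big)H_j(g-s).\]
This is linear in $\Theta$. As in~\eqref{eq:chi}, the squared operator norm of $\Theta\mapsto F_\Theta(g)$ has expectation at most $|\cS|d^{O(k)}$. The vector $r$ does not depend on $s$ and has norm at most $R$. Therefore~\eqref{eq:corr} implies
\[\E_\gamma\|F_\Theta\|\ge\frac{\lambda z_k}{2R}\quad\text{for every }\Theta\in\mathcal K.\]

Let $u_\Theta=F_\Theta/\|F_\Theta\|$, with $0/0=0$. Run projected online gradient descent on $\mathcal K$ with the linear losses $\ell_j(\Theta)=u_{\Theta_j}(\xi_j)\cdot F_\Theta(\xi_j)$. Here $\Theta_j$ is the current iterate, and $\xi_j\sim\gamma$ is generated afresh by the algorithm. By Fact~\ref{fact:ogd}, after $\poly(n,|\cS|)$ rounds the expected average regret against any fixed $\Theta^*\in\mathcal K$ is at most $\lambda z_k/(4R)$. Return $u=u_{\Theta_j}$ for a uniformly random round $j$. Since $\E\ell_j(\Theta_j)\ge\lambda z_k/(2R)$,
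\[\E_u\E_{g\sim\gamma}[u(g)\cdot F_{\Theta^*}(g)]\ge\frac{\lambda z_k}{4R}\ge\rho(\lambda).\]
Almost surely, all the $x_i$ lie in the support of $\nu$. Then for each valid $(v,s)$, evaluation at $v$ is $s$-feasible. Let $\Theta^*$ put all its weight on it. Then $F_{\Theta^*}=(d\Gamma_{v,s}/d\gamma)\,v$, and the last display is the required inequality.
\end{proof}

We also need a place to start, even when $t=z_k$ and there is no gap at all. The proof of the next lemma is in Appendix~\ref{app:warm}.

\begin{lemma}[Initial List]\label{lem:warm}
Suppose that $\mu(\R^d)\ge\eps/2$ and $\mu(w^*\cdot x>t)=0$ for a unit vector $w^*$. Using $\eps^{-1}d^{m/2}\log^2(d)(2^kL/\lambda_0)^{O(1)}$ samples and time $d^{O(k)}\poly(1/\eps)$, one can compute $e^{O(L)}$ vectors in the unit ball. With probability at least $1-\eps^3$, one of them satisfies $u\cdot w^*\ge c_0$, where $c_0=(\lambda_0/(2^kL))^{C_0}$ and $C_0\ge1$ is universal.
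\end{lemma}

\subsection{A Random Walk with a List of Shifts}\label{sec:walk}

For $a\in\R^d$, let $B_a=\{x:a\cdot x\ge t\|a\|\}$. In particular, $B_0=\R^d$. A list has \emph{radius} $\theta$ if one of its elements is within distance $\theta$ of $w^*$. For $\theta<1$ and $c=\sqrt{1-\theta^2}$,
\begin{equation}\label{eq:angle}
\|a-w^*\|\le\theta\quad\Longrightarrow\quad a\ne0\ \text{ and }\ a\cdot w^*\ge\tfrac12(\|a\|^2+c^2)\ge c\|a\|.
\end{equation}
We therefore delete the zero vector from all lists. Put
\[M=512t,\qquad J=\Big\lceil\frac8\eps\exp\Big(M\sqrt{2\ln(8/\eps)}+M^2/2\Big)\Big\rceil=\eps^{-1}2^{O(\sqrt{kL})}.\]
The algorithm keeps a validation set $S_0$ of $d\eps^{-2}2^{O(\sqrt{kL})}$ samples. By the standard VC bounds~\cite{BEHW89}, the following hold with probability at least $1-\eps^3$.
\begin{enumerate}[label=(V\arabic*),leftmargin=*]
\item For every $a$, the fraction of $S_0$ that is negative and lies in $B_a$ is within $\eps/4$ of $\mu(B_a)$.
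\item If $b\cdot x\le t$ for all negative $x\in S_0$, then $\mu(b\cdot x>t)\le\eps/(4J+4)$.
\end{enumerate}
To \emph{test} $a$ is to check whether the fraction in (V1) is at most $3\eps/4$. If so, $a$ \emph{passes}, and the whole algorithm stops and returns $a/\|a\|$, or any unit vector if $a=0$. We assume (V1) and (V2) from now on. A vector that passes has $\mu(B_a)\le\eps$. A vector that does not pass has $\mu(B_a)\ge\eps/2$, so the normalized restriction $\nu_a$ of $\mu$ to $B_a$ satisfies $\nu_a\le e^L\gamma$.

In the algorithm, $W=e^{O(L)}$ and $\delta=e^{-O(L)}$ are parameters fixed in Section~\ref{sec:finish}, and $\Pi$ is the projection onto the unit ball.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1: Reliable learning at a given threshold.}
\begin{enumerate}[leftmargin=7mm]
\item Draw $S_0$ and test $0$. Let $\cL$ be the list from Lemma~\ref{lem:warm}, multiplied by $c_0$. Set $\theta=\sqrt{1-c_0^2}$.
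\item While $\theta>\eps$, carry out the following \emph{phase}.
\begin{enumerate}[leftmargin=7mm]
\item Set $c=\sqrt{1-\theta^2}$, $\lambda=c/4$, $\cS=\{ta/\|a\|:a\in\cL\}$, $\eta=\frac34\theta\rho(\lambda)$ and $T=\lceil8\theta^2c^2/\eta^2\rceil$. Draw $T$ fresh batches of $\lceil4n/\eps\rceil$ samples, with $n$ as in Proposition~\ref{prop:dir}.
\item If $\theta^2\ge1/2$, run $W$ walks from $0$. Otherwise run $W$ walks from each element of $\cL$. Each walk has $T$ steps. Step $i$, from position $a$, is:
\begin{itemize}[leftmargin=5mm]
\item Test $a$.
\item Apply Proposition~\ref{prop:dir} to the first $n$ negative points of batch $i$ that lie in $B_a$, obtaining $u$. If there are fewer than $n$, take $u=0$.
\item Draw $g\sim\gamma$ and move to $\Pi(a+\eta u(g))$.
\end{itemize}
\item Replace $\cL$ by the list of all positions visited. If $\theta^2<1/2$, prune it as in Section~\ref{sec:prune}, and fail if more than $J$ vectors remain.
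\item Replace $\theta$ by $\theta(1-c^2/8)$.
\end{enumerate}
\item Test every element of $\cL$. Fail if none passes, or if $\cL$ was ever empty.
\end{enumerate}}}
\end{center}

All walks of a phase share the same batches, so repeating walks costs time but no samples. Since $c\ge c_0=e^{-O(L)}$, we have $T=O(L/k)$. Call a position $a$ \emph{faulty} at step $i$ if it does not pass and batch $i$ does not supply a good tuple for $\nu_a$.

\begin{lemma}[Progress of One Walk]\label{lem:walk}
Suppose that $\mu(w^*\cdot x>t)=0$, and that $a^*\in\cL$ is within distance $\theta$ of $w^*$. Fix the batches arbitrarily. Consider a walk from $0$ if $\theta^2\ge1/2$, and from $a^*$ otherwise. With probability at least $e^{-O(L)}$, it meets a position that passes, is faulty, or is within distance $\theta'=\theta(1-c^2/4)$ of $w^*$. The bound does not depend on $|\cL|$ or $\delta$.
\end{lemma}

\begin{proof}
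Stop the walk at the first such position. Let $s^*=ta^*/\|a^*\|\in\cS$. By~\eqref{eq:angle}, $w^*\cdot s^*\ge tc$. Consider a position $a$ at which the walk is not stopped, and let $v=(w^*-a)/\|w^*-a\|$. For $\nu_a$-almost every $x$,
\[(w^*-a)\cdot(x-s^*)\le t-t\|a\|-tc+t\|a\|=t(1-c).\]
Also $\|w^*-a\|>\theta'\ge(1-c^2)(1-c/4)$. Since $(1+c)(1-c/4)^2\ge(1+c)(1-c/2)\ge1$, we get
\[v\cdot(x-s^*)\le\frac{z_k}{(1+c)(1-c/4)}\le(1-c/4)z_k.\]
Thus $(v,s^*)$ is valid for $\nu_a$.

Define the \emph{tilted walk} by drawing $g$ from $\Gamma_{v,s^*}$, in place of $\gamma$, at each step before stopping. The tuple used at $a$ is good and $\|w^*-a\|\ge\frac34\theta$. So in the tilted walk $\E[u(g)\cdot(w^*-a)]\ge\eta$, and
\[\E\|\Pi(a+\eta u(g))-w^*\|^2\le\|a-w^*\|^2-2\eta^2+\eta^2.\]
Let $\sigma$ be the probability that the tilted walk is stopped. Summing over the steps, the expected total decrease in squared distance is at least $(1-\sigma)T\eta^2\ge8(1-\sigma)\theta^2c^2$.

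We bound the same decrease from above. We have $\theta^2-\theta'^2\le\theta^2c^2/2$. If $\theta^2\ge1/2$, we also have $1-\theta^2\le2\theta^2c^2$. So for either starting point, the decrease is at most $3\theta^2c^2$ when the walk is not stopped. It is always at most $1$. Hence $8(1-\sigma)\theta^2c^2\le3\theta^2c^2+\sigma$. As $\theta c\le1/2$, this gives $\sigma\ge\theta^2c^2$.

By~\eqref{eq:chi}, applied at each step, the likelihood ratio of the tilted walk to the true walk has second moment at most $2^{O(kT)}=e^{O(L)}$. By Cauchy--Schwarz, the true walk is stopped with probability at least $\sigma^2e^{-O(L)}$. Finally, $\theta c\ge\eps c_0=e^{-O(L)}$.
\end{proof}

\subsection{Keeping the List Short}\label{sec:prune}

While $\theta^2\ge1/2$, all walks start at $0$, so list sizes do not compound. For $\theta^2<1/2$ we prune as follows. Project each $a$ in the list onto the convex set
\[\{b:\ \|b\|\le1,\ \ b\cdot a\ge c\|a\|,\ \ b\cdot x\le t\text{ for all negative }x\in S_0\},\]
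and discard $a$ if that set is empty. Test all the projections. Then keep a maximal subset of them with pairwise distances greater than $\theta/16$.

\begin{lemma}[Pruning]\label{lem:prune}
If no projection passes, at most $J$ vectors are kept. If moreover $\mu(w^*\cdot x>t)=0$ and the list had radius $\theta(1-c^2/4)$, then the pruned list has radius $\theta(1-c^2/8)$.
\end{lemma}

\begin{proof}
Suppose that a set $\mathcal B$ of $J+1$ vectors is kept. For $b\in\mathcal B$, let
\[G_b=\{x\in B_b:\ b'\cdot x\le t\text{ for all }b'\in\mathcal B\}.\]
By (V2), $\gamma(G_b)\ge\mu(G_b)\ge\eps/2-\eps/4=\eps/4$. We claim that the translates $G_b+Mb$ are pairwise disjoint. Suppose that $x+Mb=x'+Mb'$ with $x\in G_b$ and $x'\in G_{b'}$. Since $\|b\|,\|b'\|\ge c$,
\[M\|b-b'\|^2=(x'-x)\cdot(b-b')\le2t-2tc\le2t\theta^2.\]
This forces $\|b-b'\|\le\theta/16$, so $b=b'$.

Outside a set of Gaussian measure $\eps/8$, we have $b\cdot x\le\sqrt{2\ln(8/\eps)}$. Therefore
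\[\gamma(G_b+Mb)=\int_{G_b}e^{-Mb\cdot x-M^2\|b\|^2/2}\,d\gamma\ge1/J.\]
There cannot be $J+1$ disjoint sets of this measure.

For the second statement, let $a$ be within distance $\theta(1-c^2/4)$ of $w^*$. By~\eqref{eq:angle}, its convex set almost surely contains $w^*$, so projecting does not increase the distance to $w^*$. Passing to the maximal subset adds at most $\theta/16\le\theta c^2/8$.
\end{proof}

\subsection{Completing the Analysis}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Statement (i) follows from (V1).

While $\theta^2\ge1/2$, a phase multiplies $c^2$ by at least $17/16$. Afterwards, it multiplies $\theta$ by at most $15/16$. So there are $O(L)$ phases. Choose $W=e^{O(L)}$ so that, given the batches, $W$ independent walks all miss the event of Lemma~\ref{lem:walk} with probability at most $e^{-4L}$. After each phase the list has at most $\max\{W(T+1),J\}$ elements. So a phase visits $e^{O(L)}$ positions, whatever the value of $\delta$.

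For (ii), we may assume that $0$ does not pass, so that Lemma~\ref{lem:warm} applies. If $\|u\|\le1$ and $u\cdot w^*\ge c_0$, then $\|c_0u-w^*\|^2\le1-c_0^2$. So the initial list has radius $\theta$.

Consider a phase that starts with a list of radius $\theta$. For the analysis, let every walk run to its end even if some test passes. The position of a walk before step $i$ is independent of batch $i$. By a Chernoff bound and Proposition~\ref{prop:dir}, it is faulty with probability at most $e^{-n/4}+\delta\le2\delta$. Choose $\delta=e^{-O(L)}$ so that the phase contains a faulty position with probability at most $e^{-4L}$. Now apply Lemmas~\ref{lem:walk} and~\ref{lem:prune}. Except with probability $2e^{-4L}$, either some vector passes or the new list has radius $\theta(1-c^2/8)$.

If the last step is reached, some $a\in\cL$ makes an angle $\varphi\le\arcsin\eps\le\pi\eps/2$ with $w^*$. Consider a plane containing $a$ and $w^*$. Each circle about the origin meets $B_a$ and $B_{w^*}$ in two arcs that differ by a rotation through $\varphi$. Hence $\mu(B_a)\le\gamma(B_a\setminus B_{w^*})\le\varphi/(2\pi)\le\eps/4$, and $a$ passes. The total failure probability is at most $2\eps^3+O(L)e^{-4L}\le\eps^2$.

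The phases use $O(L^2)$ batches in all. In each of them $\lambda\ge c_0/4$ and $\log(|\cS|/\delta)=O(L)$, so $n\le d^{m/2}\log^2(d)(2^kL/\lambda_0)^{O(1)}$. Adding $S_0$ and the samples of Lemma~\ref{lem:warm} gives the sample bound. There are $e^{O(L)}$ subroutine calls, and each takes time $d^{O(k)}e^{O(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Let $\eps'=\eps/C$ for a large constant $C$. For $t\le0$, guarantees (i) and (ii) of Theorem~\ref{thm:alg} are easy to obtain from $\widetilde O(d/\eps')$ samples. Look for a nonzero $w$ in the unit ball with $w\cdot x\le t$ on all negative samples, by maximizing each of $\pm w_1,\dots,\pm w_d$ over this convex set. Since $t\le0$, the vector $w/\|w\|$ satisfies the same constraints, and the VC bound gives (i).

Let $t^*$ be the threshold of the optimal halfspace. By~\eqref{eq:errors}, a halfspace with threshold $t$ and $R_+\le\eps'$ is $\eps$-reliable whenever $\Phi(t)\le\Phi(t^*)+\eps'$.

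For (a), form a grid consisting of $z_1=0,z_2,\dots,z_{k(\eps)}$ and all $t\le z_{k(\eps)}$ for which $\Phi(t)$ is a positive multiple of $\eps'$. As $k(\eps)=O(\log(1/\eps))$, it has at most $2/\eps'$ points. Go through the grid in increasing order, with accuracy $\eps'$. For $t\le0$, use the routine above. For $t>0$, use Theorem~\ref{thm:alg} with the least $k$ such that $z_k\ge t$. Output the first halfspace found, or the constant $-1$ if none is found. With probability at least $1-2\eps'$, all runs satisfy (i) and (ii).

If $t^*\le z_{k(\eps)}$, the search ends no later than the first grid point $t\ge t^*$, so its output is $\eps$-reliable. If $t^*>z_{k(\eps)}$, any halfspace found is $\eps$-reliable. So is the constant $-1$, because $\Phi(-t^*)<\eps$. The $z_k$ belong to the grid, so every $k$ used is at most $k(\max\{\alpha,\eps\})$. Since $2^k$, $L$ and $1/\lambda_0$ are at most $\poly(1/\eps)$, the bounds in (a) follow.

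For (b), only the two thresholds $\pm\Phi^{-1}(1-\alpha)$ need to be tried, the negative one first. For the positive one, $k=k(\alpha)$, and $\lambda_0$ is at least a positive constant depending on $\alpha$. Also $2^{O(\sqrt{kL})}=\eps^{-o(1)}$.
\end{proof}

\section{Matching SQ Lower Bound}\label{sec:lb}

Given a query $\phi:\R^d\times\{\pm1\}\to[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns $p$ up to an error of $\max\{1/n,\sqrt{p(1-p)/n}\}$~\cite{FGR17}.

\begin{theorem}\label{thm:sq}
Let $\alpha\in(0,1/2)$. Suppose that an algorithm makes at most $Q\ge2$ queries to $\mathrm{VSTAT}(n)$ and, whenever the optimal halfspace has bias $\alpha$, returns an $\eps$-reliable hypothesis with probability at least $2/3$. Let $(m,K)$ be either of the following pairs:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $m=2k(\alpha)-1$, and $K\ge2$ is a suitable constant depending only on $\alpha$;
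\item $m=(1-o(1))\ln(1/\alpha)$ and $K=2$, for sufficiently small $\alpha$.
\end{enumerate}
If $\eps\le2\alpha/(3K)$, then for a universal constant $C$,
\[\max\{n,5/\eps\}\ge\frac{\alpha}{6K\eps}\Big(\frac{d}{C(m+\ln Q)}\Big)^{m/2}.\]
\end{theorem}

Case (i) with $Q=\poly(d)$ is Theorem~\ref{thm:main}(c).

\paragraph{Proof Overview}
We first construct the law of the negative examples along the hidden direction. We then show that, for most hidden directions, the oracle can answer as though the labels were independent of $x$.

Call $f:\R\to[0,K]$ a \emph{$(t,m,K)$-profile} if it is positive on $(-\infty,t]$, is zero on $(t,\infty)$, and satisfies $\E[f(z)P(z)]=\E[P(z)]$ for every polynomial $P$ of degree less than $m$.

\begin{lemma}\label{lem:profile}
(i) If $k\ge2$ and $t>z_{k-1}$, there is a $(t,2k-1,K)$-profile for some finite $K$. (ii) For large $t$, there is a $(t,m,2)$-profile with $m=t^2/2-O(t\ln t)$.
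\end{lemma}

\begin{proof}[Proof of (i)]
Consider the bounded functions $f$ that are positive on $(-\infty,t]$ and zero elsewhere. Their moment vectors $(\E[fz^j])_{j\le2k-2}$ form a convex set. Suppose that it does not contain the Gaussian moment vector. By separation, there is a nonzero polynomial $P$ of degree at most $2k-2$ with $\E[fP]\ge\E[P]$ for all such $f$. Hence $P\ge0$ on $(-\infty,t]$ and $\E[P]\le0$.

Let $a$ be the coefficient of $z^{2k-2}$ in $P$. Letting $z\to-\infty$ shows that $a\ge0$. The Gauss--Hermite rule at the zeros $\xi_1,\dots,\xi_{k-1}$ of $\He_{k-1}$ has positive weights $p_i$ and is exact up to degree $2k-3$. Applying it to $P-a\He_{k-1}^2$ gives
\[0\ge\E[P]=a\,(k-1)!+\sum_ip_iP(\xi_i).\]
All the nodes are less than $t$. So $a=0$, and each $\xi_i$ is a zero of $P$ of multiplicity at least two. Thus $P$ has $2k-2$ zeros and degree at most $2k-3$, a contradiction.
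\end{proof}

Part (ii) is proved in Appendix~\ref{app:lb}.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $t=\Phi^{-1}(1-\alpha)$. Then $t>z_{k(\alpha)-1}$, and $t^2/2=(1+o(1))\ln(1/\alpha)$. So in either case Lemma~\ref{lem:profile} provides a $(t,m,K)$-profile $f$. Increasing $n$ only helps the algorithm, so we may assume that $n\ge5/\eps$. Suppose that $n$ is below the stated bound.

Put $\beta=3\eps/(2\alpha)\le1/K$. For a unit vector $v$, define $D_v$ by $x\sim\gamma$ and $\pr[y=-1\mid x]=\beta f(v\cdot x)$. Its optimal halfspace is $\{v\cdot x\ge t\}$, which has bias $\alpha$. Define $D_0$ by $x\sim\gamma$ and $\pr[y=-1\mid x]=\beta$. Let $\Lambda_v=dD_v/dD_0-1$. The Hermite coefficients of $f$ satisfy $\hat f_0=1$, $\hat f_j=0$ for $0<j<m$, and $\sum_j\hat f_j^2\le K$. Hence
\[\E_{D_0}[\Lambda_u\Lambda_v]=\frac{\beta}{1-\beta}\sum_{j\ge m}\hat f_j^2\,(u\cdot v)^j\le2\beta K|u\cdot v|^m.\]

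For a query $\phi$, let $p_0$ and $p_v$ be its means under $D_0$ and $D_v$, and let $\Delta_v=p_v-p_0$. Say that $\phi$ \emph{detects} $v$ if $\Delta_v\ne0$ and $\Delta_v^2\ge p_0(1-p_0)/(2n)$.

We claim that a query detects at most a $1/(2Q+2)$ fraction of the sphere. Otherwise it detects a set $A$ of measure at least $1/(4Q+4)$ on which $\Delta_v$ has one sign. We have $\Delta_v=\E_{D_0}[(\phi-p_0)\Lambda_v]$ and $\E_{D_0}(\phi-p_0)^2\le p_0(1-p_0)$. Averaging over $v\in A$ and applying Cauchy--Schwarz gives
\[\frac1{2n}\le2\beta K\,\E_{u,v\in A}|u\cdot v|^m\le2\beta K\Big(\frac{C(m+\ln Q)}{d}\Big)^{m/2}.\]
For the last step, let $j=m+\ln(4Q+4)$. A uniform $v$ has $\E|u\cdot v|^j\le(j/d)^{j/2}$, so $\E_{v\in A}|u\cdot v|^m\le(4Q+4)^{m/j}(j/d)^{m/2}\le(e^2j/d)^{m/2}$. The display contradicts our assumption on $n$, which proves the claim.

Suppose that $p_0$ is not a legal answer for $D_v$. Then $|\Delta_v|>1/n$ and $p_v(1-p_v)<n\Delta_v^2$. So $p_0(1-p_0)\le p_v(1-p_v)+|\Delta_v|\le2n\Delta_v^2$, and $\phi$ detects $v$.

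Next, suppose that $h$ is $\eps$-reliable for $D_v$, and consider $\phi_h=\ind\{h(x)=1,\ y=-1\}$. Here $p_v\le\eps\le\alpha/3$. By~\eqref{eq:errors},
\[p_0=\beta\,\gamma(h=1)\ge\beta(\alpha-\eps+p_v)\ge\max\{\eps,\ 3p_v/2\}.\]
So $\Delta_v^2\ge p_0^2/9\ge\eps p_0/9\ge p_0/(2n)$, and $\phi_h$ detects $v$.

Let the oracle answer $p_0$ whenever that is legal. Fix the algorithm's random bits, and consider the run in which every answer is $p_0$. It makes at most $Q$ queries and outputs some $h$. At least half of all $v$ are detected neither by these queries nor by $\phi_h$. For each such $v$, the algorithm outputs $h$ on $D_v$, and $h$ is not $\eps$-reliable. Averaging over the random bits, some $D_v$ has success probability at most $1/2$, a contradiction.
\end{proof}

\section{Conclusions and Open Problems}

For every bias $0<\alpha<1/2$, the sample size of our learner and the SQ lower bound have the same exponent $k(\alpha)-1/2$ in the dimension. Three questions remain. We have not optimized the running time: what is its best exponent? The term $d/\eps^{2+o(1)}$ comes only from the validation set: can it be removed? Finally, at the jump points $\alpha_k$ our dependence on $1/\eps$ is an unspecified polynomial. Is the true dependence there worse than $1/\eps$?

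\appendix
\section*{Appendix}
\paragraph{Organization}
Appendix~\ref{app:pre} states the external results that we use. Appendices~\ref{app:alg} and~\ref{app:lb} contain the proofs postponed from Sections~\ref{sec:alg} and~\ref{sec:lb}.

\section{Additional Preliminaries}\label{app:pre}

We write $X\lesssim Y$ for $X=O(Y)$.

\begin{fact}\label{fact:couple}
Let $G^R$ denote the closed $R$-neighborhood of a closed set $G\subseteq\R^d$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(\cite{Mau91})} $\gamma(G)\,(1-\gamma(G^R))\le e^{-R^2/4}$.
\item \emph{(Strassen; \cite[Section 11.6]{Dud02})} If a probability measure $\nu$ satisfies $\nu(G)\le\gamma(G^R)+\zeta$ for all closed $G$, then $x\sim\nu$ and $g\sim\gamma$ can be coupled so that $\pr[\|x-g\|>R]\le\zeta$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{Zin03}]\label{fact:ogd}
Let $\mathcal K$ be a compact convex set of diameter at most $\Delta$. Let $\ell_1,\dots,\ell_T$ be linear losses, possibly random and adaptive, with $\E\|\nabla\ell_j\|^2\le G^2$. Projected gradient descent with step $\Delta/(G\sqrt T)$ satisfies $\frac1T\sum_j\E[\ell_j(\Theta_j)-\ell_j(\Theta^*)]\le\Delta G/\sqrt T$ for every $\Theta^*\in\mathcal K$.
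\end{fact}

\begin{fact}[\cite{Tro16}]\label{fact:matrix}
Let $Y_i$ be independent centered $p_1\times p_2$ random matrices, and let $\ell=\log(p_1+p_2)$. Define the variance $\mathsf v=\max\{\|\sum_i\E Y_iY_i^\top\|_\op,\|\sum_i\E Y_i^\top Y_i\|_\op\}$. Then
\[\E\Big\|\sum_iY_i\Big\|_\op^2\lesssim\ell\,\mathsf v+\ell^2\,\E\max_i\|Y_i\|_\op^2.\]
\end{fact}

\begin{fact}[Talagrand's inequality; {\cite[Chapter 12]{BLM13}}]\label{fact:tal}
Let $X_1,\dots,X_n$ be i.i.d. Let $S=\sup_f|\sum_if(X_i)|$, over a separable class of functions with $\E f=0$, $\E f^2\le1$ and $|f|\le b$. For $\delta<1/2$, with probability at least $1-\delta$, $S\lesssim\E S+\sqrt{n\log(1/\delta)}+b\log(1/\delta)$.
\end{fact}

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Let $d_1=d+1$ and $\bar v=(1,v)/\sqrt2$. Embed $\cT$ isometrically in $(\R^{d_1})^{\otimes m}$ by sending a tensor $U$ of order $j$ to $e_0^{\otimes(m-j)}\otimes U$. Let $X_i$ be the image of $(Z_i-\E Z)/(2A)$. The $X_i$ are centered, have covariance at most the identity, and satisfy $\|X_i\|^2\le B:=d_1^m$. The quantity to be bounded is at most $2^{m/2+1}AS/n$, where
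\[S=\sup_{\pE}\Big|\sum_i\langle X_i,\pE\bar v^{\otimes m}\rangle\Big|.\]
Put $p=d_1^{k-1}$, $\ell=\log n$ and $V=nd_1^{m/2}=np\sqrt{d_1}$. Since $n\ge d_1^{m/2}$ and $m\ge3$, each of $B$, $p^2$, $np$ and $nd_1$ is at most $V$. Every matrix below has dimensions $n^{O(1)}$.

Cut $X_i$ into $d_1$ slices $X_{i,r}\in\R^{p\times p}$. Let $M_r=\sum_iX_{i,r}$ and $\xi=\bar v^{\otimes(k-1)}$. By Cauchy--Schwarz for $\pE$,
\[\Big(\pE\sum_r\bar v_r\,\xi^\top M_r\xi\Big)^2\le\pE\sum_r(\xi^\top M_r\xi)^2=\pE\big[(\xi\otimes\xi)^\top(\Sigma_1+\Sigma_2)(\xi\otimes\xi)\big],\]
where
\[\Sigma_1=\sum_{i,r}\mathrm{vec}(X_{i,r})\,\mathrm{vec}(X_{i,r})^\top,\qquad \Sigma_2=\sum_{i\ne i'}\sum_rX_{i,r}\otimes X_{i',r}.\]
As $\pE\|\xi\otimes\xi\|^2=1$, we obtain $S^2\le\|\Sigma_1\|_\op+\|\Sigma_2\|_\op$.

We bound variances by one observation. Let $\mathcal M$ be a linear map from tensors to matrices. Because $X_i$ has covariance at most the identity, $\E\,\mathcal M(X_i)\mathcal M(X_i)^\top\preceq\sum_e\mathcal M(e)\mathcal M(e)^\top$, where $e$ runs over the standard basis tensors. So each variance is at most its value for tensors with independent entries of variance one. In particular, for fixed matrices $F=(F_r)_r$, the variance of $\sum_rX_{i,r}\otimes F_r$ is at most $p\,\sigma^2(F)$, where
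\[\sigma^2(F)=\max\Big\{\Big\|\sum_rF_rF_r^\top\Big\|_\op,\ \Big\|\sum_rF_r^\top F_r\Big\|_\op\Big\}\le\sum_r\|F_r\|^2.\]
The same holds with the two Kronecker factors exchanged.

\emph{The diagonal part.} We have $\|\Sigma_1\|_\op=\|Y\|_\op^2$, where $Y$ is the $p^2\times nd_1$ matrix with columns $\mathrm{vec}(X_{i,r})$. It is a sum of $n$ independent centered blocks, each of norm at most $\sqrt B$, and its variance is at most $\max\{nd_1,p^2\}$. Fact~\ref{fact:matrix} gives $\E\|\Sigma_1\|_\op\lesssim\ell^2V$.

\emph{The off-diagonal part.} For a uniformly random $I\subseteq[n]$,
\[\Sigma_2=4\,\E_I\sum_r\Big(\sum_{i\in I}X_{i,r}\Big)\otimes\Big(\sum_{i\notin I}X_{i,r}\Big).\]
For fixed $I$ the two factors are independent, so the second may be built from independent copies $X_i'$. By Jensen's inequality, restoring the missing centered terms can only increase the expected norm. Thus
\[\E\|\Sigma_2\|_\op\le4\,\E\Big\|\sum_iY_i\Big\|_\op,\qquad Y_i=\sum_rX_{i,r}\otimes M_r',\quad M_r'=\sum_{i'}X'_{i',r}.\]
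Conditioning on the $X'_{i'}$ and applying Fact~\ref{fact:matrix} gives
\begin{equation}\label{eq:off}
\E\Big\|\sum_iY_i\Big\|_\op^2\lesssim\ell\,np\,\E\sigma^2(M')+\ell^2\,\E\max_i\|Y_i\|_\op^2.
\end{equation}
The quantity $\sigma^2(M')$ is the larger of the squared norms of two $p\times pd_1$ flattenings of $\sum_{i'}X'_{i'}$. Each has variance at most $npd_1$. So $\E\sigma^2(M')\lesssim\ell\,npd_1+\ell^2B$.

The quantity $\max_i\|Y_i\|_\op$ is the norm of the block-diagonal matrix $\bigoplus_iY_i$. Given the $X_i$, this matrix is a sum over $i'$ of independent centered matrices. Each has norm at most $\max_i\|X_i\|\|X'_{i'}\|\le B$, and the variance of the sum is at most $npB$. So $\E\max_i\|Y_i\|_\op^2\lesssim\ell\,npB+\ell^2B^2$.

Since $n^2p^2d_1=V^2$, the right side of~\eqref{eq:off} is $O(\ell^4V^2)$. Hence $\E\|\Sigma_2\|_\op\lesssim\ell^2V$, and $\E S\lesssim\ell\sqrt V$.

\emph{High probability.} As $\|\pE\bar v^{\otimes m}\|\le1$, Fact~\ref{fact:tal} applies with $b=\sqrt B\le\sqrt V$. With probability at least $1-\delta$, it gives $S\lesssim\log(n/\delta)\sqrt V$. The deviation in the lemma is then at most
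\[2^{O(k)}A\,\log(n/\delta)\sqrt{d^{m/2}/n}.\]
For the stated $n$ and a large enough $C$, this is at most $\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

\emph{Case 1: $1-t/z_k\ge\eps$.} Apply Proposition~\ref{prop:dir} with $\nu=\mu/\mu(\R^d)$, $\cS=\{0\}$, $\lambda=\lambda_0$ and $\delta=\eps^4$. A batch of $\lceil4n/\eps\rceil$ samples supplies a good tuple except with probability $2\delta$. The pair $(w^*,0)$ is valid. Write $\rho=\rho(\lambda_0)$. For $g\sim\Gamma_{w^*,0}$, the event $u(g)\cdot w^*\ge\rho/2$ has probability at least $\rho/2$. By~\eqref{eq:chi}, for $g\sim\gamma$ it has probability at least $\rho^22^{-O(k)}$. List $e^{O(L)}$ values $u(g)$, using the same tuple and fresh randomness each time.

\emph{Case 2: $1-t/z_k<\eps$.} Here $\lambda_0=\eps$, so we may lose factors of $(2^k/\eps)^{O(1)}$. Let $P(z)=(z-z_k)q(z)^2=\sum_ja_jh_j$. Then $a_0=0$, $\|P\|_2\le2^{O(k)}$, and $P\le0$ on $(-\infty,t]$.

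We first bound $|P|$ from below. The function $\psi=\He_k(z)e^{-z^2/4}$ solves $\psi''+(k+\frac12-\frac{z^2}4)\psi=0$. By Sturm's comparison theorem, the zeros of $\He_k$ are at least $\pi/\sqrt{k+1/2}\ge2/\sqrt k$ apart. Let $z$ be at distance at least $s=\eps/(4k)$ from all of them. For $i\ge2$, the $i$-th nearest zero of $q$ is at distance at least $(i-1)/\sqrt k$ from $z$. So the monic multiple $q_0$ of $q$ satisfies
\[|q_0(z)|\ge s\,(k-2)!\,k^{-(k-2)/2}\ge s\,2^{-O(k)}k^{k/2}.\]
Also $\|q_0\|_2\le\|(|z|+2\sqrt k)^{k-1}\|_2\le2^{O(k)}k^{k/2}$. Therefore $|P(z)|\ge s^32^{-O(k)}$. The excluded values of $z$ have Gaussian measure at most $\eps/4$.

For $(x,y)\sim D$, let
\[Z=\ind\{y=-1,\ \|\Psi(x)\|^2\le16d^m/\eps\}\,\sum_ja_jH_j(x).\]
The truncation removes mass at most $\eps/8$. So negative examples of mass at least $\eps/2-\eps/4-\eps/8$ survive it and satisfy $P(w^*\cdot x)\le-s^32^{-O(k)}$. The other examples contribute nothing positive to $Z(w^*)$. Hence $(\E Z)(w^*)\le-4\tau$ for some explicit $\tau=(\eps/2^k)^{O(1)}$. By~\eqref{eq:hermite}, Lemma~\ref{lem:conc} applies with this $\tau$, $A=2^{O(k)}/\sqrt\eps$ and $\delta=\eps^3$. Assume that its conclusion holds.

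Let $\mathcal Q$ be the convex set of pseudo-expectations with $\frac1n\sum_i\pE Z_i(v)\le-3\tau$. It contains evaluation at $w^*$. For $\pE\in\mathcal Q$, let $\Sigma=\pE vv^\top$. For $1\le j\le m$, view a unit tensor $U$ of order $j$ as a $d\times d^{j-1}$ matrix. Then $(\pE[v^\top Uv^{\otimes(j-1)}])^2\le\pE\|U^\top v\|^2\le\|\Sigma\|_\op$, and so $\|\pE v^{\otimes j}\|^2\le\|\Sigma\|_\op$. Since $a_0=0$,
\[2\tau\le|\pE(\E Z)(v)|\le\E_{x\sim\gamma}|\pE P(v\cdot x)|\le\Big(\sum_{j\ge1}a_j^2\|\pE v^{\otimes j}\|^2\Big)^{1/2}\le\|P\|_2\,\|\Sigma\|_\op^{1/2}.\]
Thus $\|\Sigma\|\ge\tau_1:=(2\tau/\|P\|_2)^2$ throughout $\mathcal Q$.

Compute an element of $\mathcal Q$ that minimizes the Frobenius norm $\|\Sigma\|$. First-order optimality, in the direction of evaluation at $w^*$, gives $w^{*\top}\Sigma w^*\ge\|\Sigma\|^2\ge\tau_1^2$. The matrix $\Sigma$ is positive semidefinite with trace $1$. In an orthonormal eigenbasis, at most $2/\tau_1^2$ vectors have eigenvalue at least $\tau_1^2/2$. The other vectors contribute at most $\tau_1^2/2$ to $w^{*\top}\Sigma w^*$. So one of the former satisfies $(u\cdot w^*)^2\ge\tau_1^2/2$. Return these eigenvectors with both signs. Since $\tau_1=(\eps/2^k)^{O(1)}$, the lemma follows. If the hypotheses fail and $\mathcal Q$ is empty, return the empty list. \qed

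\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:profile}(ii)]
Let $r=\lceil t\ln t\rceil$ and $m=\lfloor t^2/2\rfloor-2r$, and suppose that there is no $(t,m,2)$-profile. Apply separation as in part (i), now to functions bounded by $2$. We get a nonzero $P$ of degree less than $m$ with $\E[fP]\ge\E[P]$ for all of them. Letting $f$ tend to $2\cdot\ind\{z\le t,\ P(z)<0\}$ gives $\E[|P|\ind\{z\le t\}]\le\E[|P|\ind\{z>t\}]$. Put $\psi=P(z)e^{-z^2/2}$. With norms taken under Lebesgue measure in the rest of this proof, we have shown that
\begin{equation}\label{eq:half}
\int_t^\infty|\psi|\ge\tfrac12\|\psi\|_{L^1}.
\end{equation}

The function $\psi$ lies in the span of the orthonormal Hermite functions $\psi_0,\dots,\psi_{m-1}$. Both $z\psi_j$ and $\psi_j'$ have the form $\sqrt{j/2}\,\psi_{j-1}\pm\sqrt{(j+1)/2}\,\psi_{j+1}$. So multiplication by $z$ and differentiation have norm at most $\sqrt{2j}$ on the span of $\psi_0,\dots,\psi_{j-1}$.

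It follows that $\|\psi\|_{L^\infty}^2\le\|\psi\|_{L^2}\|\psi'\|_{L^2}\le t\|\psi\|_{L^2}^2$. Together with $\|\psi\|_{L^2}^2\le\|\psi\|_{L^\infty}\|\psi\|_{L^1}$, this gives $\|\psi\|_{L^2}\le\sqrt t\,\|\psi\|_{L^1}$. It also follows that
\[\|z^r\psi\|_{L^2}\le(2m+2r)^{r/2}\|\psi\|_{L^2}\le(t^2-2r)^{r/2}\|\psi\|_{L^2}.\]
By Cauchy--Schwarz,
\[\int_t^\infty|\psi|\le t^{1/2-r}\|z^r\psi\|_{L^2}\le t\Big(1-\frac{2r}{t^2}\Big)^{r/2}\|\psi\|_{L^1}\le t\,e^{-\ln^2t}\|\psi\|_{L^1}.\]
For large $t$, this contradicts~\eqref{eq:half}.
\end{proof}

\end{document}
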